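\documentclass[11pt,oneside]{article}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{indentfirst}

\def\X{\mathcal{X}}
\def\Var{{\rm Var}}
\def\sd{{\rm sd}}
\def\Bias{{\rm Bias}}

\begin{document}
\allowdisplaybreaks
\centerline{\Large\bf MCMC Bias Bounds from Variance Bounds}

\medskip\centerline{(Claude. Autonomous unpublished manuscript)}

\bigskip

\section{Introduction}

The error of a Markov chain Monte Carlo (MCMC) average $e_n$ has two
parts. Its variance can be estimated by running the chain repeatedly and
comparing the answers. Its bias is common to all of those runs, so
comparing them does not appear to reveal it.

The simple confidence intervals of \cite{rosenthal2017} therefore made
one assumption about the variance and another about the bias.
\cite{jiang2020} removed the second assumption in the limit $n\to\infty$.
(In that limit, a bound on the stationary variance even implies a central
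limit theorem; see \citealp{chen1999} and \citealp{brown2026}.) For fixed
$n$, their Theorem~2 still needs two constants: a variance bound
$n\,\Var(e_n)\le B^2$, and a bias bound $C$. Their examples find a value
of $B$ intended to serve for all $n$, from repeated runs with a fixed
starting point, but their method for finding $C$ requires a convergence
rate. We ask whether the second constant is needed at all.
{\it Does $B$ already determine a value of $C$?}

Most explicit bias bounds use further information about the chain, such
as a spectral gap (\citealp{rudolf2012}), a function-specific gap
(\citealp{rabinovich2020}), curvature (\citealp{joulin2010}), a drift
condition (\citealp{latuszynski2013}), or a coupling
(\citealp{biswas2019}). Without such information, the standard tool is a
change of measure (cf.\ \citealp{paulin2015}). By the Cauchy--Schwarz
inequality, the bias is at most $\chi$ times the {\it stationary}
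standard deviation of $e_n$, where $\chi^2$ is the chi-squared divergence
of the initial distribution from the target. However, $\chi^2\ge e^K-1$,
where $K$ is the corresponding Kullback--Leibler divergence. Since $K$
typically grows linearly with the dimension, the factor $\chi$ grows
exponentially.

We show that for reversible chains, the variance {\it from the actual
start} gives an exponentially better factor. If $n\,\Var(e_n)\le B^2$
for all $n$, and the functional takes values in an interval of length
$D$, then
$$
|\Bias(e_n)| \le B\sqrt{\frac{2K}{n}}+\frac{(K+1)D}{n}
\qquad\text{and}\qquad
\sum_{n=1}^\infty \Bias(e_n)^2 \le K\big(\sqrt{12}\,B+5D\big)^2 .
$$
No convergence rate is assumed, and the constant 12 is the best possible.

Our method comes from the thermodynamic uncertainty relations of
statistical physics (\citealp{barato2015}), and in particular from the
idea of perturbing the speed of a process and applying a Cram\'er--Rao
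type inequality (\citealp{dechant2018,dechant2020,liu2020}). The closest
result we know is inequality~(16) of \cite{koyuk2020}, for diffusions and
continuous-time jump processes. Under detailed balance it implies
$|t\,\frac{d}{dt}E(e_t)|\le\sd(e_t)\sqrt{K/2}$, and integrating this
gives a continuous-time analogue of our first bound. In discrete time the
analogous relation is false (see Section~6.4). The substitute of
\cite{proesmans2017} is for stationary chains and is exponential in the
entropy production. That of \cite{liu2020} divides by the smallest
holding probability, which is zero for many samplers. Our contributions
are a discrete-time relation which needs no holding probability and keeps
the continuous-time constant, and a way of combining all run lengths
which leads to the sharp second bound.

In Section~2, we prove the first bound (Theorem~1) and obtain
non-asymptotic confidence intervals from it. In Section~3, we prove the
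second bound (Theorem~2). In Section~4, we show that for lazy chains the
terms involving $D$ can be dropped, and the functional may be unbounded
(Theorem~3). In Section~5, we prove the discrete-time relation used for
Theorems~1 and~2. In Section~6, we show that the constant 12 is optimal
(Theorem~4) and give examples explaining our assumptions. Section~7 is a
short summary.

\section{Non-asymptotic Bias Bounds and Confidence Intervals}

Let $\{X_n\}$ be a Markov chain on a general state space $\X$, whose
kernel $P$ is $\phi$-irreducible and reversible with respect to the
probability distribution $\pi$. It may be periodic. For a function $h$
with $\pi(|h|)<\infty$, let
$$
S_n=\sum_{i=1}^n h(X_i),\qquad e_n=S_n/n,\qquad
\Bias(e_n)=E(e_n)-\pi(h).
$$
Write $\mu_k$ for the law of $X_k$. All expectations, variances and
standard deviations refer to the chain started from $\mu_0$. We assume
throughout that $\mu_0$ has a density $f_0$ with respect to $\pi$, and that
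$$
K\ :=\ \int f_0\log f_0\,d\pi\ <\ \infty .
$$
For a fixed starting point $x$ in a countable space, $K=\log(1/\pi(x))$.
Since $\mu_0\ll\pi$, the ergodic theorem gives $e_n\to\pi(h)$ almost
surely. Finally, let
$$
D=\sup h-\inf h,\qquad m_k=E[h(X_k)]-\pi(h),\qquad
g_k=\frac{m_{k-1}+m_k}{2}.
$$

Our main tool is the following lemma, which is proved in Section~5.
Informally, tilting the law of the chain by $Z_k$ delays it by two steps
at time $k$. This adds two terms to $S_n$ near time $k$, and removes two
near time $n$. The variance of the sum of all these tilts is at most $2K$.

\bigskip\noindent\textbf{Lemma~1:}
Suppose $D<\infty$. Then there are bounded mean-zero random variables
$Z_1,Z_2,\ldots$, and numbers $\Delta_k\in[0,2]$ with
$\sum_{k\ge1}\Delta_k\le 9K/8$, such that:
\begin{itemize}
\item[(a)] For $1\le k\le n$, we have
$\big|E(Z_kS_n)-(g_k+g_{k+1}-g_n-g_{n+2})\big|\le D\Delta_k$.
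\item[(b)] For $k\ge1$, we have $|g_{k+1}-g_k|\le D\sqrt{\Delta_k/8}$.
\item[(c)] If $\beta_1,\ldots,\beta_n$ are non-negative functions of norm
at most 1 in some space $L^2(\nu)$, then
$\int\Var\big(\sum_{k=1}^n\beta_k(t)Z_k\big)\,\nu(dt)\le 2K$.
In particular, $\Var(Z_1+\cdots+Z_n)\le2K$.
\end{itemize}

\medskip\noindent\textbf{Theorem~1:}
If $D<\infty$, then for every $n\ge1$,
$$
|\Bias(e_n)|\ \le\ \sqrt{\frac K2}\ \sum_{j=n}^\infty\frac{\sd(e_j)}{j+1}
\ +\ \frac{(K+1)D}{n}.
$$

\begin{proof}
Let $A_j=\sum_{k=1}^j(g_k+g_{k+1})-g_j$. Then $A_{j+1}-A_j=g_j+g_{j+2}$, and
\begin{equation}\label{eq:A}
A_j\ =\ 2j\,\Bias(e_j)+\tfrac12(m_0-m_1+m_{j+1}-m_j)-g_j .
\end{equation}
In particular, $A_j/j\to0$ by bounded convergence. Also,
$$
\sum_{k=1}^j(g_k+g_{k+1}-g_j-g_{j+2})\ =\ (j+1)A_j-jA_{j+1}+g_j .
$$
By Lemma~1(a), this is within $9KD/8$ of $E[(Z_1+\cdots+Z_j)S_j]$. By
Lemma~1(c) and the Cauchy--Schwarz inequality, that expectation is at most
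$\sqrt{2K}\,j\,\sd(e_j)$ in absolute value. Dividing by $j(j+1)$,
$$
\Big|\frac{A_j}{j}-\frac{A_{j+1}}{j+1}+\frac{g_j}{j(j+1)}\Big|
\ \le\ \sqrt{2K}\,\frac{\sd(e_j)}{j+1}+\frac{9KD}{8j(j+1)}.
$$
Summing over $j\ge n$ gives
$$
\frac{|A_n+\bar g|}{n}\ \le\
\sqrt{2K}\sum_{j=n}^\infty\frac{\sd(e_j)}{j+1}+\frac{9KD}{8n},
\qquad\text{where}\quad
\bar g=\sum_{j=n}^\infty\frac{n\,g_j}{j(j+1)} .
$$
All the $m_j$ lie in an interval of length $D$, and hence so do their
weighted averages $g_n$ and $\bar g$. Thus \eqref{eq:A} gives
$|A_n+\bar g-2n\,\Bias(e_n)|\le 2D$. The result follows, with the slightly
smaller last term $(9K/16+1)D/n$.
\end{proof}

Theorem~1 allows the variance to decay at any rate. At the usual rate, it
gives:

\bigskip\noindent\textbf{Corollary~1:}
Fix $n\ge1$. Suppose $D<\infty$, and $j\,\Var(e_j)\le B^2$ for all
$j\ge n$, where $B>0$. Then
$$
|\Bias(e_n)|\ \le\ C\ :=\ B\sqrt{2K/n}+(K+1)D/n .
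$$
Hence, for $0<\alpha<1$ and $a_n=B/\sqrt{n\alpha}+C$, the interval
$I_n=(e_n-a_n,\ e_n+a_n)$ satisfies $P[\pi(h)\in I_n]\ge1-\alpha$.

\begin{proof}
The bias bound follows from Theorem~1, since
$$
\frac{1}{\sqrt j\,(j+1)}\ \le\
\frac{2}{\sqrt j\sqrt{j+1}\,(\sqrt j+\sqrt{j+1})}
\ =\ \frac{2}{\sqrt j}-\frac{2}{\sqrt{j+1}} .
$$
We finish as in Theorem~2 of \cite{jiang2020}. If $\pi(h)\notin I_n$, then
$|e_n-E(e_n)|\ge B/\sqrt{n\alpha}$, which has probability at most $\alpha$
by Chebyshev's inequality.
\end{proof}

For example, let $\X=\{0,1\}^{100}$, and suppose the unnormalised log
density varies by at most 30. Then $K\le100\log2+30<100$ from every
starting point. If $0\le h\le1$, $B=5$ and $n=10^8$, then Corollary~1
gives the 95\% confidence interval $(e_n-0.0094,\ e_n+0.0094)$. This is
about 4.2 times as wide as the Chebyshev interval for an unbiased
estimator. The constant $K$ can also be bounded on continuous spaces. If
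$\pi\propto e^{-U}$ on $\mathbb R^d$ with
$\ell I\preceq\nabla^2U\preceq LI$, and $\mu_0$ is normal with covariance
$I/L$ and centred at the mode, then $f_0\le(L/\ell)^{d/2}$, so
$K\le\frac d2\log(L/\ell)$.

\medskip\noindent\textbf{Remark.}
Corollary~1 needs the variance bound at all times $j\ge n$. Simulations
can support such a bound, but cannot prove it. Some assumption about later
times is unavoidable, since a mode which has not been found by time $n$
creates bias without creating variance. Theorem~1 says that this bias
must show up in the variance later. Note also that if $\pi$ has no
atoms, then $K<\infty$ requires a random starting point.

\section{The Total Squared Bias}

Corollary~1 would allow a bias of order $B\sqrt{K/n}$ at every $n$
simultaneously. In fact this cannot happen, because a single multiple of
$KB^2$ controls all run lengths together.

\bigskip\noindent\textbf{Theorem~2:}
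If $D<\infty$ and $n\,\Var(e_n)\le B^2$ for all $n\ge1$, then
$$
\sum_{n=1}^\infty\Bias(e_n)^2\ \le\ K\big(\sqrt{12}\,B+5D\big)^2,
$$
and $\Bias(e_n)=o(1/\sqrt n)$.

\bigskip
To prove this, we weight the $Z_k$ using the function
$\varphi(s)=\sqrt s-s\ge0$ on $[0,1]$. It satisfies
$$
\int_0^1\varphi(s)\,ds=\int_0^1\frac{\varphi(s)^2}{s}\,ds=\frac16,
\qquad \int_0^1\frac{\varphi(s)}{\sqrt s}\,ds=\frac13 .
$$
Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$, and define
$$
Tw(t)\ =\ \int_0^1\varphi(s)\,[w(st)-w(t)]\,ds .
$$

\medskip\noindent\textbf{Lemma~2:}
If $w$ is measurable and bounded on bounded subsets of $(0,\infty)$, and
$t^{-1}\int_0^tw\to0$ as $t\to\infty$, then $\|w\|\le6\|Tw\|$.

\begin{proof}
First consider $T$ as an operator on $L^2(0,\infty)$. Apply the isometry
$w\mapsto e^{x/2}w(e^x)$ onto $L^2(\mathbb R)$, followed by the Fourier
transform. Then $6T$ becomes multiplication by
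$$
6\int_0^1\varphi(s)\,s^{-1/2+i\omega}\,ds-1\ =\ \frac{1-z}{z},
\qquad\text{where}\quad z=\tfrac13(1+i\omega)(\tfrac32+i\omega).
$$
Since ${\rm Re}\,z=\frac12-\frac13\omega^2\le\frac12$, we have
$|1-z|\ge|z|$. So $6T$ is invertible on $L^2$, and its inverse has norm
at most 1.

Now let $w$ be as in the statement. We may assume $\|Tw\|<\infty$. Then
there is $\tilde w\in L^2$ with $T\tilde w=Tw$ and
$\|\tilde w\|\le6\|Tw\|$, and it suffices to show that $v=w-\tilde w$
vanishes. The function $v$ is integrable on bounded intervals, and
$t^{-1}\int_0^tv\to0$. The equation $Tv=0$ says that, almost everywhere,
$$
v(t)\ =\ 6t^{-3/2}\int_0^t\sqrt u\,v(u)\,du-6t^{-2}\int_0^tu\,v(u)\,du .
$$
Hence $v$ has a smooth version on $(0,\infty)$, and
$(t\frac d{dt}+\frac32)(t\frac d{dt}+2)v=3v$. The solutions of this
equation are $v=c_1+c_2t^{-7/2}$. Integrability at zero forces $c_2=0$,
and the condition at infinity forces $c_1=0$.
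\end{proof}

We identify a sequence $w_1,w_2,\ldots$ with the step function
$w(t)=w_{\lceil t\rceil}$. Let $\varphi_k(t)=\int_{k-1}^k\varphi(u/t)\,du$
for $t>k$, and $\varphi_k(t)=0$ otherwise. Then $Tw=0$ on $(0,1]$, and
\begin{equation}\label{eq:T}
Tw(t)\ =\ \frac1t\sum_{k=1}^n\varphi_k(t)\,(w_k-w_{n+1}),
\qquad n<t\le n+1 .
\end{equation}
Also, by Jensen's inequality,
\begin{equation}\label{eq:phi}
\int_0^\infty\varphi_k(t)^2\,\frac{dt}t\ \le\
\int_{k-1}^k\int_u^\infty\varphi(u/t)^2\,\frac{dt}{t}\,du\ =\ \frac16 .
\end{equation}

\begin{proof}[Proof of Theorem~2]
Let $w_k=(g_k+g_{k+1})/2$. By \eqref{eq:A},
\begin{equation}\label{eq:w}
\Bias(e_n)\ =\ \frac1n\sum_{k=1}^nw_k-\frac{m_0-m_1+m_{n+1}-m_n}{4n},
\end{equation}
so $w$ satisfies the assumptions of Lemma~2. Lemma~1(a) says that
$2(w_k-w_{n+1})$ is within $D\Delta_k$ of $E(Z_kS_n)-(g_{n+1}-g_n)$. Let
$F(t)=\Var\big(\sum_k\varphi_k(t)Z_k\big)$. For $n<t\le n+1$ we have
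$\sd(S_n)\le B\sqrt t$ and $\sum_k\varphi_k(t)\le t/6$, so \eqref{eq:T} gives
$$
|Tw(t)|\ \le\ \frac B2\sqrt{\frac{F(t)}t}+\frac{|g_{n+1}-g_n|}{12}
+\frac D2\int_0^1\varphi(s)\,\Delta(st)\,ds .
$$
We bound the $L^2$ norms of these three terms in turn.

By \eqref{eq:phi}, Lemma~1(c) applies with $\beta_k=\sqrt6\,\varphi_k$ and
$\nu(dt)=dt/t$ on any bounded interval. Hence
$\int_0^\infty F(t)\,dt/t\le K/3$, and the first term has norm at most
$B\sqrt{K/12}$. By Lemma~1(b), the second has norm at most
$\frac D{12}\sqrt{9K/64}=D\sqrt K/32$. For the third, note that
$\|\Delta\|^2\le2\sum_k\Delta_k\le9K/4$. By Minkowski's inequality, its
norm is at most $\frac D2\cdot\frac13\|\Delta\|\le D\sqrt K/4$. Lemma~2
now gives
$$
\Big(\sum_{k\ge1}w_k^2\Big)^{1/2}\ \le\
\sqrt K\,\Big(\sqrt3\,B+\frac{27}{16}D\Big).
$$

By Hardy's inequality, the averages $\frac1n\sum_{k\le n}w_k$ have
$\ell^2$ norm at most twice this. By Pinsker's inequality, the total
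variation distance from $\mu_0$ to $\pi$ is at most $\sqrt{K/2}$, so
$|m_j|\le D\sqrt{K/2}$ for every $j$. Since $\sum n^{-2}<2$, the last term
of \eqref{eq:w} has $\ell^2$ norm at most $D\sqrt K$. As
$\frac{27}8+1<5$, the inequality follows. Finally, the averages of any
square-summable sequence are $o(1/\sqrt n)$, so \eqref{eq:w} also gives
the last claim.
\end{proof}

In particular, for reversible chains with $K$ and $D$ finite, the
$o(1/\sqrt n)$ bias assumed by \cite{rosenthal2017} follows from
$\limsup_n n\,\Var(e_n)<\infty$. Theorem~2 also rules out some smaller
biases, such as $1/\sqrt{n\log n}$.

\section{Lazy Chains and Unbounded Functionals}

If the chain holds with probability at least $a>0$ at every state, then
it can be delayed simply by adjusting the chance of holding, as in
\cite{liu2020}. This leaves no error term, so $h$ need not be bounded. It
also lets us bound the bias of the individual terms $h(X_n)$.

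In this section and the next, $f_k=P^kf_0$. By reversibility, this is the
density of $\mu_k$ with respect to $\pi$. Let $H_k=\int f_k\log f_k\,d\pi$
and $d_k=H_{k-1}-H_k$. Jensen's inequality gives $0\le H_k\le H_{k-1}$, so
$d_k\ge0$ and $\sum_{k\ge1}d_k\le K$. Ratios of the form $0/0$ are taken
to be 0. For $n$ fixed and $1\le k\le n+1$, we write
$$
V_k=\sum_{i=0}^{n-k}P^ih,\qquad\text{so that}\qquad
V_k(X_k)=E\Big[\sum_{i=k}^nh(X_i)\ \Big|\ X_0,\ldots,X_k\Big].
$$

\medskip\noindent\textbf{Theorem~3:}
Suppose $P=aI+(1-a)Q$, where $0<a<1$ and $Q$ is a Markov kernel. If
$n\,\Var(e_n)\le B^2$ for all $n\ge1$, then
$$
\sum_{n=0}^\infty\big(E[h(X_n)]-\pi(h)\big)^2\ \le\ \frac{3KB^2}{a^2}.
$$
Consequently $\sum_{n\ge1}\Bias(e_n)^2\le12KB^2/a^2$, and
$|\Bias(e_n)|\le(B/a)\sqrt{3K/n}$ for every $n$.

\begin{proof}
The variance bound implies that $h\in L^2(\mu_k)$ for $k\ge1$. Since
$\mu_k\ge a\mu_{k-1}$, this holds for $k=0$ too. Also $E(e_n)\to\pi(h)$,
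since $e_n\to\pi(h)$ almost surely and $\Var(e_n)\to0$.

Generate each step by tossing a coin, and then either holding or moving
according to $Q$. The measure $\Gamma_Q(dx,dy)=\pi(dx)Q(x,dy)$ is
symmetric. Fix $k\ge1$, write $u=f_{k-1}(x)$ and $v=f_{k-1}(y)$, and let
$$
r(x,y)=\frac{v-u}{v+u},\qquad \rho(x)=\int r(x,y)\,Q(x,dy),\qquad
J=\int\frac{(v-u)^2}{v+u}\,d\Gamma_Q .
$$
Set $\eta_k=r(X_{k-1},X_k)$ if step $k$ uses $Q$, and
$\eta_k=-\frac{1-a}a\rho(X_{k-1})$ otherwise. The $\eta_k$ are bounded
martingale differences.

For bounded $V$, the symmetry of $\Gamma_Q$ gives
\begin{align*}
E[\eta_kV(X_k)]&=(1-a)\int u\,r\,[V(y)-V(x)]\,d\Gamma_Q\\
&=\frac{1-a}2\int(v-u)[V(y)-V(x)]\,d\Gamma_Q
\ =\ \mu_{k-1}(V)-\mu_k(V).
\end{align*}
By truncation, the two ends agree for all $V\in L^1(\mu_k)$. Taking
$V=V_k$, we get
\begin{equation}\label{eq:eta}
E(\eta_kS_n)\ =\ m_{k-1}-m_n,\qquad 1\le k\le n .
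\end{equation}

Next, Jensen's inequality and symmetry give
$$
E(\eta_k^2)\ \le\ \Big(1-a+\frac{(1-a)^2}{a}\Big)\int u\,r^2\,d\Gamma_Q
\ =\ \frac{1-a}{2a}\,J .
$$
With $\Phi(z)=z\log z$, they also give $d_k\ge\int G(a)\,d\Gamma_Q$, where
$$
G(s)=\tfrac12\big[\Phi(u)+\Phi(v)-\Phi(su+(1-s)v)-\Phi((1-s)u+sv)\big].
$$
Here $G(0)=G(1)=0$ and $G''\le-2(v-u)^2/(v+u)$, so
$G(a)\ge a(1-a)(v-u)^2/(v+u)$. Thus $d_k\ge a(1-a)J$, and
$E(\eta_k^2)\le d_k/(2a^2)$.

Now let $w_k=m_{k-1}$. By \eqref{eq:T}, \eqref{eq:eta} and the
Cauchy--Schwarz inequality,
$$
Tw(t)^2\ \le\ \frac{B^2}{t}\sum_k\varphi_k(t)^2\,\frac{d_k}{2a^2}.
$$
By \eqref{eq:phi}, $\|Tw\|^2\le KB^2/(12a^2)$, and Lemma~2 gives the first
claim. The other two follow from Hardy's inequality and the
Cauchy--Schwarz inequality, respectively.
\end{proof}

\section{Extending to Chains Without Holding}

We now prove Lemma~1. A general reversible chain cannot be delayed by
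holding, but it can be delayed by stepping backwards. We therefore
compare the law of $(X_{k-1},X_k)$ with that of $(X_{k+1},X_k)$, and use
the same function to tilt both the step into $X_k$ and the step out of it.
Either tilt alone would produce an error involving the long sums $V_k$,
but together these errors cancel, up to four terms.

Each step is then tilted twice. Separating the two tilts by the
inequality $(r-s)^2\le2r^2+2s^2$ would lose the sharp constant, so we
replace $r^2$ by
$$
\psi(r)\ =\ r^2-\frac{r^3}3+\frac{r^4}4 .
$$

\medskip\noindent\textbf{Lemma~3:}
For all real $r,s$, all $c\in[0,1]$, and all $u,v\ge0$:
\begin{itemize}
\item[(i)] $\psi(r)\ge\frac89r^2$;
\item[(ii)] $r^2+s^2-2crs\le2\psi(r)+2\psi(s)$;
\item[(iii)] $(u+v)\,\psi\big(\frac{v-u}{v+u}\big)\le u\log(u/v)-u+v$.
\end{itemize}

\begin{proof}
Part (i) holds since $1-\frac r3+\frac{r^2}4=\frac89+(\frac r2-\frac13)^2$.

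Part (ii) is linear in $c$, and for $c=0$ it follows from (i). For $c=1$,
let $\lambda=(r^2-rs+s^2)/3$. Then $0\le\lambda\le(r^2+s^2)/2$, so
$\lambda^2\le(r^4+s^4)/2$, and
$$
2\psi(r)+2\psi(s)-(r-s)^2
=(r+s)^2-2\lambda(r+s)+\frac{r^4+s^4}2\ \ge\ (r+s-\lambda)^2\ \ge\ 0 .
$$

Part (iii) is immediate if $u$ or $v$ is zero. Otherwise, let
$r=(v-u)/(v+u)\in(-1,1)$. The right side equals $(u+v)\kappa(r)$, where
$\kappa(r)=r-(1-r)\,{\rm artanh}\,r$. Both $\kappa$ and $\psi$ vanish at
zero together with their first derivatives, and
$\kappa''(r)=2/[(1-r)(1+r)^2]$. Expanding,
\begin{align*}
(1-r)(1+r)^2\,[\kappa''(r)-\psi''(r)]
&=r^2(1-3r+r^2+3r^3)\\
&=r^2\big[3(1+r)(r-\tfrac12)^2+(r-\tfrac38)^2+\tfrac7{64}\big]\ \ge\ 0 .
\end{align*}
Hence $\kappa\ge\psi$ on $(-1,1)$.
\end{proof}

\begin{proof}[Proof of Lemma~1]
Let $\Gamma(dx,dy)=\pi(dx)P(x,dy)$, which is symmetric. Fix $k\ge1$, and
now write $u=f_{k-1}(x)$ and $v=f_k(y)$. Then $(X_{k-1},X_k)$ has law
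$u\,d\Gamma$, and $(X_{k+1},X_k)$ has law $v\,d\Gamma$. Hence for bounded $V$,
\begin{equation}\label{eq:marg}
\int(v-u)\,V(y)\,d\Gamma=0,\qquad
\int(v-u)\,V(x)\,d\Gamma=(\mu_{k+1}-\mu_{k-1})(V).
\end{equation}
Define
$$
r_k(x,y)=\frac{v-u}{v+u},\qquad q=(u+v)\,r_k^2,\qquad
\Delta_k=\int q\,d\Gamma\ \le\ 2 .
$$
Let $R_k=r_k(X_{k-1},X_k)$ and $R'_k=r_k(X_{k+1},X_k)$, and set
$$
\xi_k=R_k-E(R_k\mid X_{k-1}),\qquad \zeta_k=R'_k-E(R'_k\mid X_k),\qquad
Z_k=\xi_k-\zeta_k .
$$
We have $\int u\log u\,d\Gamma=H_{k-1}$ and $\int u\log v\,d\Gamma=H_k$.
So, by Lemma~3(i) and (iii),
\begin{equation}\label{eq:ent}
\tfrac89\Delta_k\ \le\ E\psi(R_k)+E\psi(R'_k)
\ =\ \int(u+v)\,\psi(r_k)\,d\Gamma\ \le\ d_k .
\end{equation}
In particular, $\sum_k\Delta_k\le9K/8$.

For (a), let $W=V_k(y)-PV_k(x)$ and $W'=PV_{k+1}(y)-V_{k+1}(x)$. By the
Markov property,
\begin{align*}
E(\xi_kS_n)&=E\big[R_k\big(V_k(X_k)-PV_k(X_{k-1})\big)\big]
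=\int u\,r_k\,W\,d\Gamma,\\
E(\zeta_kS_n)&=E\big[R'_k\big(V_{k+1}(X_{k+1})-PV_{k+1}(X_k)\big)\big]
=-\int v\,r_k\,W'\,d\Gamma .
\end{align*}
Since $2ur_k=v-u-q$ and $2vr_k=v-u+q$, it follows that
\begin{equation}\label{eq:cov}
E(Z_kS_n)\ =\ \frac12\int(v-u)(W+W')\,d\Gamma
+\frac12\int q\,(W'-W)\,d\Gamma .
\end{equation}
By \eqref{eq:marg}, the first term of \eqref{eq:cov} is
$\frac12(\mu_{k-1}-\mu_{k+1})(PV_k+V_{k+1})$. This telescopes:
$$
\frac12\sum_{i=k}^{n}(m_i-m_{i+2})+\frac12\sum_{i=k-1}^{n-2}(m_i-m_{i+2})
\ =\ (g_{k+1}-g_{n+2})+(g_k-g_n).
$$
In the second term of \eqref{eq:cov},
$$
W'-W\ =\ P^{n-k}h(x)+P^{n-k+1}h(x)-h(x)-h(y),
$$
which is at most $2D$ in absolute value. This proves (a).

For (b), apply \eqref{eq:marg} to $h$ minus the midpoint of its range.
With the Cauchy--Schwarz inequality, this gives
$$
2|g_{k+1}-g_k|=|m_{k+1}-m_{k-1}|\ \le\ \frac D2\int|v-u|\,d\Gamma
\ \le\ \frac D2\sqrt{2\Delta_k}.
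$$

For (c), set $\beta_0=\beta_{n+1}=0$ and $R'_0=\zeta_0=0$. Then
$$
\sum_{k=1}^n\beta_k(t)Z_k\ =\
\sum_{k=0}^n\big[\beta_{k+1}(t)\,\xi_{k+1}-\beta_k(t)\,\zeta_k\big].
$$
The $k^{\rm th}$ bracket is $\beta_{k+1}(t)R_{k+1}-\beta_k(t)R'_k$, which
is a function of $(X_k,X_{k+1})$, minus its conditional mean given
$X_0,\ldots,X_k$. So the brackets are orthogonal, and
$$
\Var\Big(\sum_{k=1}^n\beta_k(t)Z_k\Big)\ \le\
\sum_{k=0}^nE\big[(\beta_{k+1}(t)R_{k+1}-\beta_k(t)R'_k)^2\big].
$$
Let $c_k=\int\beta_k\beta_{k+1}\,d\nu\in[0,1]$. The $\nu$-integral of the
right side is at most
$$
\sum_{k=0}^nE\big[R_{k+1}^2+(R'_k)^2-2c_kR_{k+1}R'_k\big]
\ \le\ 2\sum_{k=0}^n\big[E\psi(R_{k+1})+E\psi(R'_k)\big]\ \le\ 2K,
$$
by Lemma~3(ii) and \eqref{eq:ent}.
\end{proof}

\section{Examples}

Our first example shows that the leading constants in Theorems~2 and~3
are optimal. The others show that we cannot drop reversibility, use the
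stationary variance instead, or omit the terms involving $D$.

\subsection{A Decelerating Birth-and-Death Chain}

\noindent\textbf{Theorem~4:}
There is a sequence of finite chains satisfying the assumptions of
Theorem~3, each with a fixed starting point, along which $a\to1$,
$D/B\to0$, and
$$
\frac{1}{KB^2}\sum_{n\ge0}m_n^2\to3,\qquad
\frac{1}{KB^2}\sum_{n\ge1}\Bias(e_n)^2\to12 .
$$
In particular, Theorem~2 is false if 12 is replaced by a smaller number,
whatever constant replaces 5.

\begin{proof}
Fix an integer $\Lambda\ge1$ and $\delta\in(0,1)$, and let $N$ be a large
integer. The symbols $O$ and $o$ refer to $N\to\infty$, and are uniform
over all states and times. Let $\X=\{0,\frac1N,\frac2N,\ldots,\Lambda+1\}$
and $X_0=0$. From $y>0$, the chain moves to $y\pm\frac1N$ with probability
$(1\pm\delta)e^{-y}/(2\delta N)$, except that it cannot move above
$\Lambda+1$. From 0, it moves up with probability $1/N$. Otherwise it
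holds. Thus the probability of moving is at most $e^{-y}/(\delta N)$, and
below the top state the mean step is exactly $e^{-y}/N^2$. We can take
$a=1-1/(\delta N)$. Let
$$
h(y)=\big(e^{-y/2}-e^{-\Lambda/2}\big)^+,\qquad m(t)=h(\log(1+t)),
\qquad \theta=\log\frac{1+\delta}{1-\delta}.
$$
The chain is reversible, with $\pi(y+\frac1N)/\pi(y)=e^{\theta+1/N}$ for
$0<y<\Lambda+1$. Hence $\pi(h)\to0$ and $K=(\Lambda+1)\theta N+O(1)$.

We use two facts about this chain. First, let $t_1=e^{\Lambda+1/2}-1$. The
steps have variance $O(N^{-3})$, so Doob's and Gronwall's inequalities give
\begin{equation}\label{eq:lln}
\max_{k\le t_1N^2}\big|X_k-\log(1+k/N^2)\big|\to0\quad\text{in probability}.
\end{equation}
For large $N$ the chain is stochastically monotone, and it starts at its
lowest state. So $X_k$ is stochastically increasing in $k$, and
\begin{equation}\label{eq:late}
\sup_{k\ge t_1N^2}P(X_k\le\Lambda)\to0 .
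\end{equation}
Second, the drift shows that the top state is reached from any state in
$O(N^2)$ expected steps. By a monotone coupling, two copies of the chain
meet within $O(N^2)$ steps with probability at least $1/2$. Covariances
therefore decay geometrically on that time scale, and for any functions
$b_1,\ldots,b_n$,
\begin{equation}\label{eq:mix}
\Var\Big(\sum_{k=1}^nb_k(X_k)\Big)=O\big(nN^2\max_k\|b_k\|_\infty^2\big).
\end{equation}

We now bound $\Var(S_n)$. Let $U(s,y)=\int_0^sh(\log(e^y+z))\,dz$, which
vanishes for $y\ge\Lambda$. Its derivatives
$$
\partial_sU=h(\log(e^y+s)),\qquad
\partial_yU=e^y\big[h(\log(e^y+s))-h(y)\big]
$$
are bounded and Lipschitz on $[0,\infty)\times[0,\Lambda+1]$, and satisfy
$\partial_sU=h+e^{-y}\partial_yU$. Put $U_j(y)=N^2U(j/N^2,y)$. Taylor's
formula gives $\epsilon_j:=h+PU_j-U_{j+1}=O(1/N)$. Since $U_0=0$,
$$
S_n=PU_n(0)+\sum_{k=1}^n\big[U_{n-k+1}(X_k)-PU_{n-k+1}(X_{k-1})\big]
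+\sum_{k=1}^n\epsilon_{n-k}(X_k).
$$
By \eqref{eq:mix}, the last sum has variance $O(n)$. The brackets are
martingale differences. With $t=n/N^2$ and $\tau=(k-1)/N^2$, the variance
of the $k^{\rm th}$ bracket is at most
\begin{align*}
E\big[(U_{n-k+1}(X_k)-U_{n-k+1}(X_{k-1}))^2\big]
&\le\frac N\delta\,E\big[e^{-X_{k-1}}\,\partial_yU(t-\tau,X_{k-1})^2\big]+O(1)\\
&=\frac N\delta\,\big[(1+\tau)(m(t)-m(\tau))^2+o(1)\big],
\end{align*}
where we used \eqref{eq:lln} for $\tau\le t_1$, and \eqref{eq:late} for
$\tau>t_1$. Furthermore,
$$
(1+\tau)(m(t)-m(\tau))^2\ \le\ \Big(1-\sqrt{\frac{1+\tau}{1+t}}\,\Big)^2
\ \le\ \Big(1-\sqrt{\frac{k}{n+1}}\,\Big)^2 .
$$
The numbers $k/(n+1)$ are the means of the order statistics of $n$
independent uniform variables, and $(1-\sqrt z)^2$ is convex. So the
average of the right side over $1\le k\le n$ is at most
$\int_0^1(1-\sqrt z)^2dz=1/6$. We conclude that $n\,\Var(e_n)\le B^2$ for
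all $n$, with
$$
B^2=(1+o(1))\,\frac N{6\delta},\qquad\text{so that}\qquad
KB^2=(1+o(1))\,\frac{(\Lambda+1)\,\theta}{6\delta}\,N^2 .
$$

On the other hand, \eqref{eq:lln} and \eqref{eq:late} give
$m_k=m(k/N^2)+o(1)$. For $0<t\le e^\Lambda-1$, we have
$$
m(t)=\frac1{\sqrt{1+t}}-e^{-\Lambda/2},\qquad
\frac1t\int_0^tm=\frac2{1+\sqrt{1+t}}-e^{-\Lambda/2}.
$$
Integrating the squares of these functions and using Fatou's lemma,
$$
\liminf_{N\to\infty}\frac1{N^2}\sum_nm_n^2\ge\Lambda-c_0,\qquad
\liminf_{N\to\infty}\frac1{N^2}\sum_n\Bias(e_n)^2\ge4\Lambda-c_0,
$$
for an absolute constant $c_0$. Now let $\Lambda\to\infty$ and
$\delta\to0$, with $N$ growing fast enough. Since $\theta/\delta\to2$, the
two ratios in the statement have lower limits at least 3 and 12.
Theorem~3 gives the matching upper limits.
\end{proof}

The same example shows that $\sqrt K$ is the correct order in
Corollary~1. With $\Lambda$ and $\delta$ fixed and $n=N^2$, both
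$\Bias(e_n)$ and $B\sqrt{K/n}$ have finite positive limits, while
$K\to\infty$ and $(K+1)D/n\to0$. We do not claim that the factor $\sqrt2$
there is optimal.

\subsection{A Non-Reversible Cycle}

Let $\X=\{0,\ldots,L-1\}$, where $L\ge4$ is even. At each step, the chain
holds or moves from $x$ to $x+1$ (mod $L$), with probability $1/2$ each.
Then $\pi$ is uniform, and taking $X_0=0$ gives $K=\log L$. Let $h(x)=1$
for $x<L/2$, and $h(x)=-1$ otherwise.

Since $\pi(h)=0$, there is a function $u$ with $u(x)-u(x+1)=2h(x)$, i.e.\
$u-Pu=h$. Then $V_k=u-P^{n-k+1}u$, so $|V_k(x+1)-V_k(x)|\le4$. Thus
$S_n-E(S_n)=\sum_{k=1}^n[V_k(X_k)-PV_k(X_{k-1})]$ is a sum of martingale
differences bounded by 2, and we can take $B=2$ for all $n$. However, at
$n=L/2-1$,
$$
\Bias(e_n)\ =\ 1\ \ge\ \tfrac14\,e^{K/2}\,\frac B{\sqrt n}.
$$
So without reversibility, the bias can exceed $B/\sqrt n$ by a factor
exponential in $K$, even for a lazy chain with $D=2$.

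\subsection{A Rare Starting State}

Fix $n$, and let $\X=\{0,1\}$, $\pi(1)=\epsilon$, $X_0=1$ and $h(x)=x$, so
that $K=\log(1/\epsilon)$. At each step, the chain draws a fresh sample
from $\pi$ with probability $p=1/(2n)$, and otherwise holds. Then
$m_k=(1-\epsilon)(1-p)^k$, so $\Bias(e_n)\ge(1-\epsilon)/2$.

In stationarity, $j\,\Var_\pi(e_j)\le2\epsilon/p=4\epsilon n$ for all $j$.
Using this value as $B^2$ in Corollary~1 would bound the bias by
$\sqrt{8\epsilon\log(1/\epsilon)}+(K+1)/n$, which is false for small
$\epsilon$ and large $n$. So it is essential to use the variance from the
actual start, which is also the variance that repeated runs estimate.

\subsection{A Nearly Deterministic Reversible Chain}

Let $\X=\{0,1,2\}$ and $X_0=0$, and let $h$ be the indicator of $\{0,1\}$.
At each step, a coin tells the chain to move up with probability
$1-\epsilon$, or down with probability $\epsilon$. Moves which would leave
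$\X$ are suppressed. This chain is reversible. As $\epsilon\to0$, we have
$K\sim2\log(1/\epsilon)$ and $\Bias(e_1)\to1$.

Resampling one coin changes it with probability at most $2\epsilon$, and
the two resulting paths agree after the next two consecutive upward
tosses. By the Efron--Stein inequality, $\Var(S_n)=O(\epsilon n)$
uniformly in $n$. Hence we can take $KB^2\to0$ while the bias stays
bounded away from zero. So for general reversible chains in discrete
time, some additional term is needed in Theorems~1 and~2.

\section{Summary}

We have shown that for reversible MCMC algorithms, a variance bound from
the actual starting distribution implies an explicit bias bound at every
run length. The bias is at most $\sqrt{2K}$ times the bound on the
standard error, plus a term of order $1/n$ which can be avoided for lazy
chains at the cost of a larger constant. The squared biases also have a
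finite sum, with optimal leading term $12KB^2$. Both conclusions fail for
non-reversible chains, and both fail if the stationary variance is used
instead. For reversible chains with a bounded functional, non-asymptotic
confidence intervals therefore need only a bound on the initial
divergence $K$ and a variance bound which holds from time $n$ onwards.

\end{document}
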